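# A One-Step Proof of Antiblocker Duality for the Lift-and-Project Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aguilera, Escalante, and Nasini found a duality between the Balas–Ceria–Cornuéjols relaxations of a clique polytope and their antiblockers. Lipták and Tunçel extended it to lower comprehensive polytopes with an integral antiblocker, assuming that the antiblocker of the relaxation has no additional 0-1 points. We prove this general theorem in a few lines, treating all the chosen coordinates in one step. The argument rests on one observation: if an average of numbers in $[0,1]$ is at most an integer, then each of the numbers is at most that integer. The invariance of the BCC-rank of the clique polytope under complementation follows, without any theorem on perfect graphs.

**Keywords:** lift-and-project, antiblocker duality, integral polytope, stable set problem

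**AMS Subject Classification:** 90C10, 90C27

## 1 Introduction

Aguilera, Escalante, and Nasini [1] discovered that, on clique polytopes, the operator $N_{(J)}$ of Balas, Ceria, and Cornuéjols (BCC) [2] can be undone by applying it again on the other side of antiblocker duality [4]. With the notation recalled in Sections 2 and 4, their results are the following.

**Theorem 1** *The clique polytopes of a graph and of its complement have the same BCC-rank.*

**Theorem 2** *For every graph $G=(V,E)$ and every $J\subseteq V$,*
$$\left\{N_{(J)}\left(\left[N_{(J)}(\mathrm{CLQ}(G))\right]^*\right)\right\}^*=\mathrm{CLQ}(G).$$

Short proofs were found independently by Gerards, Maróti, and Schrijver [5] and by Lipták and Tunçel [6]. The note [5] concerns clique polytopes. The main theorem of [6], numbered 12 there, covers other polytopes as well and implies both results above.

**Theorem 3** *Let $P\subseteq[0,1]^d$ be a lower comprehensive polytope whose antiblocker $P^*$ is integral, and let $J\subseteq\{1,\dots,d\}$. If $[N_{(J)}(P)]^*$ is a formulation of $P^*$, then*
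$$N_{(J)}\left(\left[N_{(J)}(P)\right]^*\right)=P^*\qquad\text{and}\qquad \left\{N_{(J)}\left(\left[N_{(J)}(P)\right]^*\right)\right\}^*=P.$$

The only earlier proof we know in this generality is that of [6]. It settles the case $|J|=1$ by computing two slices of the antiblocker, and then repeats the computation in an induction on $|J|$. We need neither the computation nor the induction. Given a point of $[N_{(J)}(P)]^*$ that is 0-1 on $J$, we directly write it as a convex combination of 0-1 points of the same set; see Theorem 6. Section 4 deduces Theorems 1 and 2 and explains what the proof owes to earlier ones.

## 2 Definitions and Basic Facts

For $K\subseteq\mathbb R^d_+$ and $J\subseteq\{1,\dots,d\}$, put
$$K^J:=\{x\in K: x_j\in\{0,1\}\text{ for all } j\in J\},$$
$$N_{(J)}(K):=\operatorname{conv}(K^J),\qquad K_I:=\operatorname{conv}\left(K\cap\{0,1\}^d\right).$$

For convex $K\subseteq[0,1]^d$, this agrees with the usual definition of $N_{(J)}$, which treats the indices of $J$ one after another [2]. Indeed, if a convex combination of points of $X\subseteq[0,1]^d$ has $j$th coordinate 0 or 1, then every point of positive weight has that same coordinate. So $N_{(\{j\})}(\operatorname{conv}X)=\operatorname{conv}(X^{\{j\}})$, and repeated application starting from $X=K$ gives $\operatorname{conv}(K^J)$.

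The set $K$ is *integral* if $K=K_I$, and *lower comprehensive* if $0\le y\le x\in K$ implies $y\in K$. A convex set $K\subseteq[0,1]^d$ is a *formulation* of $Q$ if $K_I=Q$. Its *BCC-rank* is the least $|J|$ with $N_{(J)}(K)=K_I$. The *antiblocker* of a set $K\subseteq\mathbb R^d_+$ is
$$K^*:=\{s\in\mathbb R^d_+: x^Ts\le 1\text{ for all }x\in K\}.$$
Taking antiblockers reverses inclusions, and $(\operatorname{conv}K)^*=K^*$.

The following fact is classical [4]. We include its standard proof for completeness.

**Proposition 4** *If $P\subseteq\mathbb R^d_+$ is a nonempty lower comprehensive polytope, then $P^{**}=P$.*

**Proof:** Clearly $P\subseteq P^{**}$. Let $y\ge0$ lie outside $P$. Since $0\in P$, strict separation gives a vector $a$ with $a^Tx\le 1<a^Ty$ for all $x\in P$. Replacing the negative entries of $a$ by zeros preserves both inequalities, because $P$ is lower comprehensive and $y\geq 0$. Then $a\in P^*$, so $y\notin P^{**}$. ∎

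By an *average* we mean a finite convex combination with positive weights.

**Lemma 5** *If an average of numbers in $[0,1]$ is at most an integer $b$, then each of the numbers is at most $b$.*

**Proof:** This is clear if $b\ge1$. Otherwise $b$, the average, and all the numbers are $0$. ∎

## 3 Duality for Polytopes with Integral Antiblocker

The argument does not use the formulation hypothesis of Theorem 3, so we state the result without it.

**Theorem 6** *Let $P\subseteq[0,1]^d$ be a lower comprehensive polytope with $P^*$ integral, let $J\subseteq\{1,\dots,d\}$, and put $R:=[N_{(J)}(P)]^*=(P^J)^*$. Then $N_{(J)}(R)=R_I$.*

**Proof:** By definition $R_I\subseteq N_{(J)}(R)$, so it suffices to show that every $s\in R^J$ lies in $R_I$. Write $s=u+t$, where $u$ is a 0-1 vector supported in $J$ and $t\ge 0$ vanishes on $J$.

For any $x\in P$, setting the coordinates in $J$ to zero gives a point $y\in P^J$, and $x^Tt=y^Ts\le1$. Thus $t\in P^*$, so $t$ is an average of 0-1 vectors $v_1,\dots,v_m\in P^*$. Like $t$, they vanish on $J$.

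For any $x\in P^J$, the numbers $x^Tv_k$ lie in $[0,1]$, and their average $x^Tt$ is at most the integer $1-x^Tu$. Lemma 5 gives $x^T(u+v_k)\le1$ for every $k$. Hence the 0-1 vectors $u+v_k$ lie in $R$, and their average $s$ lies in $R_I$. ∎

**Proof of Theorem 3:** By hypothesis $R_I=P^*$, so Theorem 6 gives the first identity. The second follows from Proposition 4, where $P$ is nonempty because $P^*$ is bounded. ∎

The next example shows that Theorem 3 has nontrivial instances other than clique polytopes. It is not used in any proof.

**Example 7** Let $G=(V,E)$ be a graph, let
$$P:=\{x\in[0,1]^V:x_i+x_j\le1\text{ for all }\{i,j\}\in E\},$$
and let $J$ be a set of vertices none of which lies in a triangle. Write $\chi_C$ for the characteristic vector of $C\subseteq V$. By Proposition 4, $P^*$ is the convex hull of the vectors $\chi_C$ for the cliques $C$ with $|C|\le2$.

Since $P^J$ contains the unit vectors, $P^*\subseteq R\subseteq[0,1]^V$. Suppose $\chi_C\in R$. Then $C$ is a clique, because $\chi_{\{i,j\}}\in P^J$ for nonadjacent $i,j$. If $|C|\ge3$, then $C$ misses $J$, so $\frac12\chi_C\in P^J$, contradicting $\chi_C\in R$. Thus $R$ is a formulation of $P^*$, and Theorem 3 applies.

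For instance, take the cycle $1,2,3,4,5$ with the chord $\{1,3\}$, and $J=\{4\}$. The point $\frac12\chi_V\in P$ violates the clique inequality $x_1+x_2+x_3\le1$. It also violates $\sum_i x_i\le2$, which holds on $P^J$. So $P$ is not a clique polytope, and $N_{(J)}(P)\ne P$.

## 4 Clique Polytopes and Earlier Proofs

Let $G=(V,E)$ be a graph with complement $\overline G$. Its *stable set polytope* and *clique polytope* are
$$\mathrm{STAB}(G):=\operatorname{conv}\{\chi_S:S\text{ is stable in }G\},\qquad \mathrm{CLQ}(G):=\{\chi_C:C\text{ is a clique of }G\}^*.$$
Both are lower comprehensive polytopes in $[0,1]^V$, and $\mathrm{CLQ}(G)_I=\mathrm{STAB}(G)$. The cliques of $G$ are the stable sets of $\overline G$, so the definitions and Proposition 4 give
$$\mathrm{STAB}(G)^*=\mathrm{CLQ}(\overline G),\qquad \mathrm{CLQ}(G)^*=\mathrm{STAB}(\overline G).\tag{1}$$

**Proof of Theorem 2:** Take antiblockers in $\mathrm{STAB}(G)\subseteq N_{(J)}(\mathrm{CLQ}(G))\subseteq\mathrm{CLQ}(G)$. By (1), the set $R:=[N_{(J)}(\mathrm{CLQ}(G))]^*$ satisfies
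$$\mathrm{STAB}(\overline G)\subseteq R\subseteq\mathrm{CLQ}(\overline G).$$
So $R$ is a formulation of the integral polytope $\mathrm{STAB}(\overline G)=\mathrm{CLQ}(G)^*$. Theorem 3 gives
$$N_{(J)}(R)=\mathrm{STAB}(\overline G)\tag{2}$$
and $[N_{(J)}(R)]^*=\mathrm{CLQ}(G)$. ∎

**Proof of Theorem 1:** If $N_{(J)}(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$, then $R=\mathrm{CLQ}(\overline G)$ by (1), and (2) reads $N_{(J)}(\mathrm{CLQ}(\overline G))=\mathrm{STAB}(\overline G)$. By symmetry, exactly the same sets $J$ work for $G$ and for $\overline G$. ∎

These two deductions are known: the first is in [6], and obtaining Theorem 1 from Theorem 2 is the route of [1]. With Theorem 6 they give a complete proof of Theorem 1 whose only outside ingredient is the separation of a point from a polytope. The separate short proof of Theorem 1 in [6] invokes Lovász's perfect graph theorem [7] and the polyhedral characterization of perfect graphs [3, 4].

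Our proof of Theorem 6 owes two things to [6, Theorem 11], the case of one coordinate. The verification that $t\in P^*$ is the argument used there for the slice on which that coordinate is 0. Our last paragraph grew out of the observation there that the other slice is a translate of a face of $P^*$.

The simplification comes from Lemma 5. Once the coordinates in $J$ are fixed to 0 or 1, every defining inequality of $R$ has an integer right-hand side, however large $J$ is. Consequently *any* expression of $t$ as an average of 0-1 points of $P^*$ extends to one of $s$ by 0-1 points of $R$. This removes the following parts of the proof in [6]:

- the separate inclusion proved through 0-1 monotone operators;
- the explicit descriptions of the slices, with their auxiliary sets of coordinates forced to zero;
- the induction on $|J|$, in which the operator must be carried through faces and translations;
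- the fact that the intermediate relaxations remain lower comprehensive.

We have had access only to the abstract and opening of [5], so we make no line-by-line comparison with it, and for clique polytopes our argument may overlap with theirs. The simplification we claim concerns Theorem 3 in its full generality.
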